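\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Self-Tuned Thresholds Beat Fixed Thresholds\\ in Outlier Robust Seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to protect $k$-means++ from outliers is to clip its sampling weights at a threshold derived from a guess of the optimal cost. Deshpande and Pratap replaced the guess by the trimmed cost of the centers chosen so far. We ask whether this substitute can be better than the quantity it replaces, and show that it can.

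For weighted $k$-means on $n$ points with $z$ outliers, their rule gives a constant approximation with $O(k\log k)$ centers while discarding $2z$ points. In the worst case every fixed threshold needs $\Omega(k\log(n/z))$ centers, even if it is chosen with full knowledge of the input, and every adaptive schedule of thresholds needs $\Omega(k\log k)$. The rule is therefore optimal among all schedules, up to a constant factor. The same lower bounds hold for subspace approximation with outliers, where the unchanged rule needs only $O(k\log^2k)$ points.

For unweighted $k$-means and fixed $\eps$, the rule gives a $(2+\eps)$-approximation with $O(k/\delta)$ centers and $(1+\delta)z$ discarded points in $O(ndk/\delta)$ time. This improves both the factor $4$ and the running time of Huang et al. Some slack in the number of outliers is necessary: we give a counterexample to the guarantee with exactly $z$ outliers originally stated for the rule.
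\end{abstract}

\section{Introduction}

Let $X\subseteq\R^d$ be a set of $n$ points, with repetitions allowed. A finite set $S\subseteq \R^d$ serves a point $x$ at a cost $\phi_x(S)$. We consider three such costs:
\begin{align*}
\text{$k$-means:}\quad &\phi_x(S)=\dist(x,S)^2,\\
\text{weighted $k$-means:}\quad &\phi_x(S)=w_x\dist(x,S)^2\quad\text{for given weights $w_x>0$},\\
\text{subspace approximation:}\quad &\phi_x(S)=\dist(x,\spn S)^2.
\end{align*}
One corrupted point can dominate the sum of any of these costs. The standard remedy is to ignore the $z$ most expensive points. For a real number $0\le z<n$, the \emph{trimmed cost} and its optimum are
\[
\rho_z(S)=\min_{Y\subseteq X,\ |X\setminus Y|\le z}\ \sum_{x\in Y}\phi_x(S),
\qquad
\opt_z=\min_{C\subseteq\R^d,\ |C|=k}\rho_z(C).
\]
In the weighted problem a discarded point counts once, whatever its weight. This is the natural convention when, for example, $w_x$ is the reported precision of a measurement.

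\paragraph{Thresholded $D^2$ sampling.}
The $k$-means++ seeding \cite{AV} grows $S$ by picking $x$ with probability proportional to $\phi_x(S)$, so distant outliers absorb its picks. Bhaskara, Vadgama and Xu \cite{BVX} pick $x$ with probability proportional to $\min\{\phi_x(S),\theta\}$ instead. Their threshold $\theta$ is a fixed multiple of $\opt_z/z$, which must be guessed. Deshpande and Pratap \cite{DP} avoid the guess by using
\begin{equation}\label{eq:rule}
\theta=\eta\,\rho_z(S)/z,
\end{equation}
where $S$ is the current set and $\eta$ is a parameter. We call \eqref{eq:rule} the \emph{self-tuned} threshold. It was introduced as a computable stand-in for the fixed threshold. Early in a run, however, the two can differ by an arbitrarily large factor.

\medskip
\noindent\textbf{Problem statement:} \emph{Does the self-tuned threshold merely imitate the best fixed threshold, or can it do better? Is there a still better way to move the threshold during a run?}

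\section{Our results}

We measure a rule by the number of points it picks before its trimmed cost is close to optimal. The following table gives the worst case of this number when the rule may discard twice as many points as the optimum and must come within a large constant factor of it.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Best fixed threshold & Self-tuned threshold & Any schedule\\
\midrule
Weighted $k$-means & $\Theta(k\log(n/z))$ & $\Theta(k\log k)$ & $\Omega(k\log k)$\\
Subspace approximation & $\Theta(k\log(n/z))$ & $O(k\log^2k)$ & $\Omega(k\log k)$\\
\bottomrule
\end{tabular}
\end{center}

Thus knowing the optimum cannot make up for keeping the threshold fixed. For weighted $k$-means, no schedule improves on \eqref{eq:rule} in the worst case by more than a constant factor, even one that sees the whole input. The upper bounds are in Theorem~\ref{thm:upper} and the lower bounds are in Theorem~\ref{thm:lower}. For unweighted $k$-means there is no such separation, since $O(k)$ picks suffice with either kind of threshold.

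Theorem~\ref{thm:upper} also covers arbitrarily small slack in the number of outliers. Its approximation factor is $1+\eps$ for subspaces and $2+\eps$ for the two clustering problems. A large regular simplex shows that the factor $2$ is unavoidable when the centers are a bounded number of input points. Table~\ref{tab:comparison} compares these guarantees with published ones.

Theorem 1 of \cite{DP} asserts a guarantee for \eqref{eq:rule} with no slack in the number of outliers. Proposition~\ref{prop:slack} shows that this assertion is incorrect. We use the algorithm of \cite{DP} but none of its analysis.

\section{Related work}

\subsection{Algorithms with exactly $k$ centers and $z$ outliers}
Krishnaswamy, Li and Sandeep \cite{KLS} give a $(53.002+\eps)$-approximation for $k$-means with outliers by LP rounding, and a recent preprint \cite{Nine} obtains $9+\eps$. Jiang and Zhou \cite{JZ} give a fast algorithm when every optimal cluster is larger than $z$ by a constant factor. Our guarantees relax both budgets and do not supersede these. Weighted variants of the objective are studied in \cite{DN,YJ}.

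\subsection{Seeding algorithms with theoretical guarantees}
Without outliers, $O(k)$ steps of $D^2$ sampling give a constant approximation \cite{ADK}. With outliers, fixed thresholds are analyzed in \cite{BVX} and by Grunau and Rozho\v{n} \cite{GR}, who also use local search to return exactly $k$ centers. Deshpande, Kacham and Pratap \cite{DKP} mix $D^2$ sampling with uniform sampling.

The guarantee closest to our unweighted result is that of Huang et al.\ \cite{Huang}, whose sampler also adjusts its clipping level during the run. They obtain a $4$-approximation with $O(k/\delta)$ centers and $(1+\delta)z$ discarded points in $O(\delta^{-2}ndk\log\log n)$ time. We know of no earlier separation between fixed and moving thresholds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
\toprule
Objective & Result & Factor & Points chosen & Discarded & Guesses $\opt$\\
\midrule
$k$-means & \cite{BVX} & $O(1)$ & $O(k)$ & $O(z)$ & yes\\
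 & \cite{DKP} & $5$ & $O(kn/z)$ & $O(z)$ & no\\
 & \cite{GR} & $O(1/\delta)$ & $k$ & $(1+\delta)z$ & yes\\
 & \cite{Huang} & $4$ & $O(k/\delta)$ & $(1+\delta)z$ & no\\
 & Theorem~\ref{thm:upper} & $2+\eps$ & $O(k\delta^{-1}\eps^{-2})$ & $(1+\delta)z$ & no\\
\midrule
Weighted & Theorem~\ref{thm:upper} & $2+\eps$ & $O(k\delta^{-1}(\log k+\eps^{-2}))$ & $(1+\delta)z$ & no\\
\midrule
Subspace & \cite{BK} & $1+\eps$ & $O(k\eps^{-6}(\log(n/z)+\delta^{-1}))$ & $(1+\delta)z$ & yes\\
 & Theorem~\ref{thm:upper} & $1+\eps$ & $O(k\delta^{-1}(\log^2k+\eps^{-1}))$ & $(1+\delta)z$ & no\\
\bottomrule
\end{tabular}
\caption{Sampling algorithms, each compared with the optimum that discards $z$ points.}
\label{tab:comparison}
\end{table}

\subsection{Sampling for subspace approximation}
Without outliers, sampling by squared residual is the adaptive sampling of Deshpande and Vempala \cite{DV}. In kernel form it is randomly pivoted Cholesky, for which Epperly \cite{Epp} recently gave a nearly optimal analysis. With outliers, Bhaskara and Kumar \cite{BK} use repeated uniform sampling. Our bound has a better dependence on $\eps$ than theirs and none on $n$, although theirs is smaller when $n/z$ and $\eps$ are constants. The algorithm of \cite{DPsub} discards no extra points, but assumes that the inliers carry a given fraction of the total error.

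Our proof for subspaces involves a one-sided sampling bound for the Tukey loss $\min\{1,t^2\}$. Two-sided sparsifiers for this loss, with sizes that depend on $n$, appear in \cite{CWW,JLLS}.

\section{The self-tuned seeding algorithm and its analysis}

Algorithm~\ref{algo} is the algorithm of \cite{DP}, written for a general cost and with a uniform first pick. It uses neither $k$ nor $\eps$, except to decide when to stop. A step takes $O(nd)$ time, since we can update the distances or residual vectors and then compute $\rho_z$ by linear-time selection.

\begin{algorithm}[H]
\caption{Seeding with a self-tuned threshold.}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} points $X$, a budget $z>0$, a parameter $\eta$, and a number of steps $t$.
\STATE $S_1\leftarrow\{\text{a uniformly random point of }X\}$
\FOR{$i=1$ \textbf{to} $t-1$}
\STATE $\theta\leftarrow\eta\,\rho_z(S_i)/z$; \textbf{if} $\theta=0$ \textbf{then return} $S_t=S_i$
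\STATE Draw $x\in X$ with probability proportional to $\min\{\phi_x(S_i),\theta\}$
\STATE $S_{i+1}\leftarrow S_i\cup\{x\}$
\ENDFOR
\STATE \textbf{return} $S_t$
\end{algorithmic}
\end{algorithm}

Throughout this section $\eta\ge1$, and we write
\[
m=z/\eta,\qquad \opt=\opt_{z-m}.
\]
Fix a solution attaining $\opt$. Let $Y$ be its set of inliers and $o_x$ the cost of $x\in Y$ in it, so that $|X\setminus Y|\le z-m$ and $\sum_{x\in Y}o_x=\opt$. For the current set $S$ we abbreviate
\[
\phi_x=\phi_x(S),\qquad \rho=\rho_z(S),\qquad\theta=\rho/m,\qquad F=\sum_{x\in Y}\min\{\phi_x,\theta\}.
\]
None of these quantities increases during a run. The letters $C,C_1,C_2$ denote absolute constants.

\medskip
\noindent\textbf{Overview of analysis techniques:}
The self-tuned threshold keeps the clipped mass $F/\theta$ between $m$ and $m+z$. A fixed threshold, in contrast, may let this mass descend from $n$ through $\log(n/z)$ scales. To exploit this, we drive the algorithm by one exponential clock per point, as in the exponential race of \cite{MRS}. From the same clocks we build a small weighted sample, in the spirit of sensitivity sampling \cite{LS}, that detects clipped mass at the single scale $m$. While the solution is bad, the algorithm uses up the clocks of this sample at a constant rate, so the solution cannot stay bad for long. This gives a coarse approximation. A leave-one-out argument then sharpens it.

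\begin{thm}\label{thm:upper}
Let $\eta\ge1$, $k\ge1$ and $0<\eps\le1$. With probability at least $3/4$, Algorithm~\ref{algo} satisfies
\begin{enumerate}
\item[(a)] $\rho_z(S_t)\le(2+\eps)\opt_{z-z/\eta}$ for $k$-means, with $t=O(\eta k/\eps^2)$;
\item[(b)] $\rho_z(S_t)\le(2+\eps)\opt_{z-z/\eta}$ for weighted $k$-means, with $t=O(\eta k(\log (2k)+1/\eps^2))$;
\item[(c)] $\rho_z(S_t)\le(1+\eps)\opt_{z-z/\eta}$ for subspace approximation, with $t=O(\eta k(\log^2(2k)+1/\eps))$.
\end{enumerate}
\end{thm}

To compete with an optimum that discards $z_0$ points, take $z=(1+\delta)z_0$ and $\eta=1+1/\delta$, where $0<\delta\le1$. Then $z-z/\eta=z_0$, which gives the rows of Table~\ref{tab:comparison}.

\begin{lem}\label{lem:mass}
At every step,
\[
\rho\le F\le\sum_{x\in X}\min\{\phi_x,\theta\}\le(1+\eta)\rho
\qquad\text{and}\qquad
\sum_{x\notin Y}\min\{\phi_x,\theta\}\le(\eta-1)\rho .
\]
\end{lem}
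\begin{proof}
If at least $m$ inliers have $\phi_x\ge\theta$, then $F\ge m\theta=\rho$. Otherwise these inliers and the outliers number at most $z$ together. The remaining inliers then cost at least $\rho$, and they are not clipped. For the upper bounds, the $\lfloor z\rfloor$ most expensive points contribute at most $z\theta=\eta\rho$ and the others at most $\rho$. The outliers contribute at most $(z-m)\theta$.
\end{proof}

\subsection{Clocks and certificates}

Give every $x\in X$ an independent exponential variable $E_x$ of mean $1$, its \emph{clock}. For $x\in Y$, let $\psi_x(S)$ be the cost that $x$ would have if it were moved to its optimal center, keeping its weight. In the subspace problem we move it to its projection on the optimal subspace. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\phi_x(S)\le2\psi_x(S)+2o_x,\qquad\psi_x(S)\le2\phi_x(S)+2o_x .
\end{equation}
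A \emph{profile} is a vector $p=(\min\{1,\psi_x(S)/\theta\})_{x\in Y}$, for any nonempty $S$ and any $\theta>0$. An \emph{$(N,\Lambda)$-certificate} for the clocks is a vector $\beta\in\R_{\ge0}^Y$ such that
\begin{enumerate}
\item[(C1)] $\sum_x\beta_xE_x\le N$;
\item[(C2)] $\sum_x\beta_xo_x\le\Lambda\,\opt$;
\item[(C3)] $\sum_x\beta_xp_x\ge m/8$ for every profile with $\sum_xp_x\ge m/4$.
\end{enumerate}
Certificates are used only in the analysis.

\begin{lem}\label{lem:clock}
Let $N,\Lambda\ge1$, and suppose that an $(N,\Lambda)$-certificate exists with probability at least $0.9$. Then, with probability at least $0.85$, we have $\rho\le32\Lambda\,\opt$ after $O(\eta N)$ steps.
\end{lem}
\begin{proof}
After the first pick, run the algorithm in continuous time. Put $a_x=\min\{1,\phi_x/\theta\}$. Point $x$ uses up its clock at rate $a_x/m$, and is picked when the amount used reaches $E_x$. By memorylessness, the sequence of picks has the same law as in Algorithm~\ref{algo}. A picked point has rate zero, so no point ever uses more than $E_x$.

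Suppose that $\beta$ is a certificate, and consider a time at which $\rho>32\Lambda\,\opt$. Then $\Lambda\,\opt/\theta<m/32$. Let $p$ be the profile of the current $S$ and $\theta$. Lemma~\ref{lem:mass} gives $\sum_{x\in Y}a_x\ge m$, so by \eqref{eq:triangle},
\[
\sum_{x\in Y}p_x\ge\frac12\sum_{x\in Y}a_x-\frac{\opt}{\theta}\ge\frac m4 .
\]
Now (C2), (C3) and \eqref{eq:triangle} give
\[
\sum_{x\in Y}\beta_xa_x\ge\frac12\sum_{x\in Y}\beta_xp_x-\frac{\Lambda\,\opt}{\theta}\ge\frac m{32}.
\]
So the sum $\sum_x\beta_xE_x$ is being used up at rate at least $1/32$. By (C1), this can last for time at most $32N$. By Lemma~\ref{lem:mass}, picks occur at total rate at most $1+\eta$. The expected number of picks up to time $32N$ is therefore at most $32(1+\eta)N$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Certificates for $k$-means}

\begin{lem}\label{lem:means}
With probability at least $0.9$, there is an $(O(k),O(1))$-certificate for $k$-means. With the same probability, there is an $(O(k\log(2k)),O(1))$-certificate for weighted $k$-means.
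\end{lem}
\begin{proof}
The \emph{representative} of a nonempty set $I$ is its point with the smallest clock. It is uniform in $I$, and its clock has mean $1/|I|$.

In the unweighted problem, profiles are constant on each optimal cluster $A$. Set $\beta_x=|A|$ at the representative of each $A$, and $\beta_x=0$ elsewhere. Then $\sum\beta_xp_x=\sum p_x$, $\E\sum\beta_xE_x\le k$ and $\E\beta_x=1$. Markov's inequality gives (C1) and (C2).

In the weighted problem, a profile has the form $p_x=\min\{1,c_Aw_x\}$ on cluster $A$. Let $h=\max\{1,\lfloor m/(8k)\rfloor\}$, and let $J\ge0$ be the least integer with $2^Jh\ge m$. Then $J=O(\log(2k))$. Sort each cluster by decreasing weight, so that every profile is nonincreasing along it. Let $I_0$ consist of its first $h$ points. For $1\le j\le J$, let $I_j$ consist of the points in positions $(2^{j-1}h,2^jh]$. The remaining points form the \emph{tail} $T$.

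Set $\beta_x=3|I_j|$ at the representative of each nonempty $I_j$. At the point of $T$ that minimizes $E_x/w_x$, set $\beta_x=w(T)/w_x$, where $w(T)$ is the total weight of $T$. All other entries are zero. The minimum of $E_x/w_x$ over $T$ has mean $1/w(T)$, and it is attained at $x$ with probability $w_x/w(T)$. Hence $\E\sum\beta_xE_x\le k(3J+4)$ and $\E\beta_x\le3$. Markov's inequality again gives (C1) and (C2).

It remains to check (C3). If a tail point has $p_x=1$, then so do the first $2^Jh$ points of its cluster, and $\sum\beta_xp_x\ge m$. Otherwise $p$ is proportional to $w$ on every tail, and the chosen tail point contributes exactly $\sum_{x\in T}p_x$. For $j<J$, the representative of $I_j$ contributes at least $\sum_{x\in I_{j+1}}p_x$, because $|I_{j+1}|\le2|I_j|$. If $h=1$, the representative of $I_0$ also accounts for $I_0$ itself. If $h>1$, the sets $I_0$ of all clusters have at most $kh\le m/8$ points in total. So $\sum\beta_xp_x\ge\sum p_x-m/8$.
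\end{proof}

\subsection{Certificates for subspaces}

Identify the optimal subspace with a subspace of $\R^k$, and let $u_x\in\R^k$ be the projection of $x\in Y$ on it. Every profile has the form $p_x=\min\{1,u_x^\top Qu_x\}$ with $Q\succeq0$. For a multiset $A$ of inliers and $v\in\R^k$, put
\[
f_A(v)=\sum_{x\in A}\min\{1,\ip{v}{u_x}^2\}.
\]
A list $B$ of inliers \emph{covers} $x$ if $u_x=\sum_{b\in B}c_{x,b}u_b$ for a coefficient vector with $\|c_x\|_2\le1$. A \emph{Poisson sample of rate $s$} from a set contains each of its points an independent $\mathrm{Poisson}(s)$ number of times.

The next lemma provides a substitute for sorting by weight. It combines the exchange argument for volumetric spanners \cite{BMV} with the sampling lemma of Clarkson and of G\"artner and Welzl \cite{Cla,GW}.

\begin{lem}\label{lem:cover}
One can assign to every multiset $R$ of inliers a list $B(R)$ of at most $2k$ points of $R$, with repetitions allowed, so that the following holds. If $R$ is a Poisson sample of rate $s$ from $Y$, the expected number of inliers not covered by $B(R)$ is at most $2k/s$.
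\end{lem}
\begin{proof}
Totally order the lists $B$ of $2k$ inliers, first by the rank of $\Sigma=\sum_{b\in B}u_bu_b^\top$, then by the product of its nonzero eigenvalues, and then arbitrarily. Let $B(R)$ be the greatest list with entries from $R$, or the empty list if $R$ is empty.

We claim that $B(R)$ covers every $x\in R$. Its vectors span the same space as those of $R$. Work in this space, and put $\ell_y=u_y^\top\Sigma^{-1}u_y$. Since $\sum_{b\in B(R)}\ell_b\le k$, some $b$ has $\ell_b\le1/2$. Replacing this $b$ by $x$ multiplies $\det\Sigma$ by
\[
(1-\ell_b)(1+\ell_x)+(u_b^\top\Sigma^{-1}u_x)^2\ge(1+\ell_x)/2 .
\]
Maximality forces $\ell_x\le1$. The coefficients $c_{x,b}=u_b^\top\Sigma^{-1}u_x$ represent $u_x$ and have $\|c_x\|^2=\ell_x$, which proves the claim.

If $x\in R$ is not covered by $B(R-x)$, then $B(R)\ne B(R-x)$. So $x$ occurs only once in $R$ and belongs to $B(R)$, and there are at most $2k$ such points. The lemma follows from the Poisson identity $\E\sum_{x\in R}\chi(x,R-x)=s\,\E\sum_{x\in Y}\chi(x,R)$, where $\chi(x,R)$ indicates that $B(R)$ does not cover $x$.
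\end{proof}

We next show that the clipped mass of covered points is detected by a sample of them together with the covering list. No bound on the lengths of $v$ or the $u_x$ is assumed. We use three standard inequalities, in which $\sigma$ is a vector of independent uniform signs.
\begin{enumerate}
\item[(T1)] \cite{Tro} For symmetric $r\times r$ matrices $A_i$, we have $\Pr(\lambda_{\max}(\sum\sigma_iA_i)\ge a)\le r\exp(-a^2/(2\|\sum A_i^2\|))$.
\item[(T2)] \cite{Tro} If independent random $r\times r$ matrices $0\preceq A_i\preceq I$ have $\E\sum A_i=\mu I$, then $\sum A_i\succeq\mu I/2$ except with probability at most $re^{-\mu/8}$.
\item[(T3)] \cite{Tal} Let $\mathcal A$ be a set of sign vectors of probability at least $1/2$. Except with probability at most $2e^{-\lambda/4}$, for every vector $h\ge0$ there is $\sigma'\in\mathcal A$ with $\sum_{i:\sigma_i\ne\sigma'_i}h_i\le\sqrt\lambda\,\|h\|_2$.
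\end{enumerate}

\begin{lem}\label{lem:layer}
Let $B$ be a list of at most $2k$ inliers that covers a set $Z\subseteq Y$. Let $R'$ be a Poisson sample of rate $s$ from $Z$, and let $M\ge\max\{2k,s|Z|\}$. Then
\[
\E\sup_{v}\Big[s f_Z(v)-12f_{R'}(v)-C\log M\cdot f_B(v)\Big]\le 7/M .
\]
\end{lem}
\begin{proof}
Let $R''$ be an independent copy of $R'$. Since $\E f_{R''}(v)=sf_Z(v)$, Jensen's inequality lets us replace $sf_Z$ by $f_{R''}$. Let $U$ be the multiset union of $R'$ and $R''$, with copies treated as distinct elements. The supremum is now at most $|U|$, so the event $|U|>M^3$ contributes at most $\E|U|^2/M^3\le6/M$.

Fix $U$ with $|U|\le M^3$. Its elements go to $R''$ or $R'$ according to independent uniform signs $\sigma_x=+1$ or $-1$. It suffices to prove that, except with probability $M^{-4}$,
\begin{equation}\label{eq:split}
f_{R''}(v)\le12f_{R'}(v)+C\log M\cdot f_B(v)\qquad\text{for all }v.
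\end{equation}
Write $y=(\ip{v}{u_b})_{b\in B}$, so that $\ip{v}{u_x}=\ip{c_x}{y}$ for $x\in U$.

\smallskip
\emph{Step 1: there are few patterns of clipping.}
Fix an integer $D\ge1$. Let $H$ be a set of at most $D$ coordinates, and let $W\subseteq U$. Say that $y$ \emph{fits} $(H,W)$ if
\[
\sum_{b\notin H}y_b^2\le D,\qquad|\ip{c_x}{y}|\ge\tfrac12\ \text{ on }W,\qquad|\ip{c_x}{y}|\le1\ \text{ on }U\setminus W .
\]
We construct a family of at most $M^{C_1D}$ pairs, independent of the signs, such that $y$ fits one of them whenever $f_B(v)\le D$.

Take $H=\{b:|y_b|>1\}$, and let $T$ be the coordinate subspace of $H$. Then $|H|\le D$ and $\dist(y,T)^2\le D$. Write $P_T$ for the orthogonal projection on $T$. While some $x\in U$ has $|\ip{c_x}{y-P_Ty}|>1/4$, add $c_x$ to $T$. As $\|c_x\|\le1$, each addition lowers $\dist(y,T)^2$ by more than $1/16$, so there are at most $16D$ additions. At the end, put $W=\{x:|\ip{c_x}{P_Ty}|\ge3/4\}$. Then $y$ fits $(H,W)$.

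There are $M^{O(D)}$ choices for $H$ and for the generators of $T$. Given $T$, the set $W$ is determined by the position of $P_Ty$ relative to at most $2|U|$ hyperplanes in a space of dimension at most $17D$. Such an arrangement has at most $(4|U|+1)^{17D}$ faces. This gives the family.

\smallskip
\emph{Step 2: one pattern.}
Fix $(H,W)$, and put $\lambda=C_2D\log M$ and $L=64\ln(4k)$. Since $(e^{1/2}+e^{-3/2})/2<1$, exponential Markov shows that, except with probability $e^{-\lambda/2}$,
\begin{equation}\label{eq:heavy}
|W\cap R''|\le3|W\cap R'|+\lambda .
\end{equation}

For the elements outside $W$, let $I_H$ be the coordinate projection on $H$, and put
\[
A=\sum_{x\in U\setminus W}c_xc_x^\top+L(I-I_H),\qquad A'=A+LI_H\succeq LI .
\]
The kernel of $A$ is fixed pointwise by $I_H$ and is orthogonal to these $c_x$. So we may restrict both matrices to its orthogonal complement, where $A$ is invertible. The matrix $\Gamma=A^{-1}-A'^{-1}$ has rank at most $D$ and satisfies $0\preceq\Gamma\preceq A^{-1}$. Hence $\sum_{x\in U\setminus W}c_x^\top\Gamma c_x\le\tr(A\Gamma)\le D$. Also $c_x^\top A'^{-1}c_x\le1/L$. Therefore all but at most $DL$ elements of $U\setminus W$ have $c_x^\top A^{-1}c_x\le2/L$.

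Apply (T1) with $a=1/4$ to the matrices $A^{-1/2}c_xc_x^\top A^{-1/2}$ of these elements. Their squares sum to a matrix of norm at most $2/L$, so the failure probability is at most $2ke^{-L/64}=1/2$. For $y$ that fits $(H,W)$, write $h_x=\ip{c_x}{y}^2\in[0,1]$ for $x\in U\setminus W$, and $G=\sum h_x$. We have found a set $\mathcal A$ of sign vectors, of probability at least $1/2$, on which every such $y$ satisfies
\[
\sum_{x\in U\setminus W}\sigma_xh_x\le\tfrac14\,y^\top Ay+DL\le\tfrac14G+2DL .
\]
Since $\|h\|_2^2\le G$, (T3) shows that, except with probability $2e^{-\lambda/4}$, every such $y$ satisfies
\[
\sum_{x\in U\setminus W}\sigma_xh_x\le\tfrac14G+2DL+2\sqrt{\lambda G}\le\tfrac12G+2DL+4\lambda .
\]
This rearranges to $\sum_{R''\setminus W}h_x\le3\sum_{R'\setminus W}h_x+4DL+8\lambda$. Add \eqref{eq:heavy}, and note that each element of $W\cap R'$ contributes at least $1/4$ to $f_{R'}(v)$. We get $f_{R''}(v)\le12f_{R'}(v)+4DL+9\lambda$.

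\smallskip
\emph{Step 3: all patterns.}
For large $C_2$, the failure probabilities over all $D\ge1$ and all pairs sum to at most $M^{-4}$. If $f_B(v)\ge1$, taking $D=\lceil f_B(v)\rceil$ gives \eqref{eq:split}. If $f_B(v)<1$, then $\|y\|<1$. No term is clipped when $\|y\|\le1$, so both sides of \eqref{eq:split} are quadratic forms there, and the inequality follows by scaling from the case $\|y\|=1$.
\end{proof}

\begin{lem}\label{lem:subspace}
For subspace approximation, with probability at least $0.9$ there is an $(N,\Lambda)$-certificate with $N,\Lambda=O(k\log^2(2k))$.
\end{lem}
\begin{proof}
Give each inlier two independent unit-rate Poisson processes on $[0,\infty)$, and realize $E_x$ as twice the time of its earliest arrival. Let $R_s$ and $R'_s$ be the multisets of arrivals up to time $s$ in the first and second processes. They are independent Poisson samples of rate $s$, and every point in either has $E_x\le2s$.

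\smallskip
\emph{Layers.}
Let $s_j=2^j/m$ for $0\le j\le J$, where $J=\lceil\log_2(12800k)\rceil$. Let $B_j=B(R_{s_j})$, and let $V_j$ be the set of inliers that $B_j$ does not cover. Put $Y_0=Y\setminus V_0$, and $Y_j=V_{j-1}\setminus V_j$ for $j\ge1$. Then $B_j$ covers $Y_j$, and $Y=Y_0\cup\dots\cup Y_J\cup V_J$.

Lemma~\ref{lem:cover} gives $\E|V_J|\le m/6400$, and $\E[s_j|Y_j|]\le4k$ for $j\ge1$. Set $M=10^5kJ$. With probability at least $0.98$, we have $|V_J|\le m/64$ and $s_j|Y_j|\le M$ for all $j\ge1$. Condition on such an outcome of the first processes.

For $j\ge1$, let $P_j$ be the part of $R'_{s_j}$ that lies in $Y_j$. Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:layers}
f_{Y_j}(v)\le\big(12f_{P_j}(v)+C\log M\cdot f_{B_j}(v)+e_j\big)/s_j\qquad\text{for all }v,
\end{equation}
where $e_j\ge0$ and $\E e_j\le7/M$. With probability at least $0.99$, we have $\sum_{j\ge1}e_j/s_j\le m/64$.

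The set $Y_0$ may be arbitrarily large, and we sample it by leverage scores, ignoring points with $u_x=0$. Let $\Sigma=\sum_{x\in Y_0}u_xu_x^\top$ have rank $k'$, where we may assume $k'\ge1$, and work in its range. Put $\ell_x=u_x^\top\Sigma^{-1}u_x$ and $r_x=C_1\ell_x\log(2k)$. Let $P_0$ contain $x\in Y_0$ once for each arrival of its second process up to time $r_x$. Then $|P_0|$ is Poisson with mean $C_1k'\log(2k)$. Given $|P_0|$, its elements are independent draws with probabilities $\ell_x/k'$. The matrices $\Sigma^{-1/2}u_xu_x^\top\Sigma^{-1/2}/\ell_x$ have norm $1$ and mean $I/k'$. For large $C_1$, with probability at least $0.99$ the size $|P_0|$ is at least half its mean and the conclusion of (T2) holds. In that case
\begin{equation}\label{eq:bulk}
\Sigma\preceq\sum_{x\in P_0}\frac4{r_x}u_xu_x^\top .
\end{equation}

\smallskip
\emph{The certificate.}
Define
\[
\Phi(v)=mf_{B_0}(v)+\sum_{x\in P_0}\frac4{r_x}f_{\{x\}}(v)+\sum_{j=1}^J\frac{12f_{P_j}(v)+C\log M\cdot f_{B_j}(v)}{s_j}.
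\]
Let $\beta_x$ be four times the total coefficient of $f_{\{x\}}$ in this expression. On the events above,
\begin{equation}\label{eq:Phi}
\Phi(v)\ge\min\{f_Y(v),m\}-m/32\qquad\text{for all }v .
\end{equation}
This is immediate if $f_{B_0}(v)\ge1$. Otherwise every $x\in Y_0$ has $|\ip{v}{u_x}|<1$, because $B_0$ covers it. Then \eqref{eq:bulk} bounds $f_{Y_0}(v)$, \eqref{eq:layers} bounds the other layers, and $V_J$ contributes at most $m/64$.

To check (C3), take a profile $p_x=\min\{1,u_x^\top Qu_x\}$ with total $\bar p\ge m/4$. Let $v$ be a centered Gaussian vector with covariance $Q$. By concavity, $\E f_{\{x\}}(v)\le p_x$, so $\sum\beta_xp_x\ge4\,\E\Phi(v)$. The variable
\[
\chi=\sum_{x\in Y}p_x\mathbf 1\big[\ip{v}{u_x}^2\ge u_x^\top Qu_x\big]
\]
satisfies $0\le\chi\le\bar p$, $\chi\le f_Y(v)$ and $\E\chi\ge0.3\bar p$. Since $\min\{\chi,m\}\ge(\chi/\bar p)\min\{\bar p,m\}$, we get $\E\min\{f_Y(v),m\}\ge0.3\,m/4$. By \eqref{eq:Phi}, $\sum\beta_xp_x\ge0.3m-m/8\ge m/8$.

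For (C1) and (C2) we take unconditional expectations. Each element of a $P_j$ contributes $O(1)$ to $\sum\beta_xE_x$, and the expected number of these elements is $O(k\log(2k))$. Each of the at most $2k(J+1)$ entries of the lists $B_j$ contributes $O(\log M)$. So $\E\sum\beta_xE_x=O(k\log^2(2k))$.

A fixed point $x$ occurs in $B_j$ with probability at most $s_j$, and then at most $2k$ times. Each $P_j$ contributes $O(1)$ to $\E\beta_x$. So $\E\beta_x=O(k\log^2(2k))$ as well. By Markov's inequality, (C1) and (C2) each hold with probability at least $0.99$. The total failure probability is at most $0.06$.
\end{proof}

\subsection{From a coarse approximation to a sharp one}

The remaining argument rests on a leave-one-out inequality. Leave-one-out reasoning is applied to uniform samples in \cite{BK}. We need a version for clipped costs and nonuniform samples.

\begin{lem}\label{lem:loo}
Let $x_1,\dots,x_j\in Y$, with repetitions allowed, and let $b_1,\dots,b_j>0$. Let $T_i$ be any nonempty set containing every $x_l$ with $l\ne i$. Then
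\[
\sum_{i=1}^j\min\Big\{1,\frac{\phi_{x_i}(T_i)}{b_i}\Big\}\le\Delta+\sum_{i=1}^j\min\Big\{1,\frac{\kappa\,o_{x_i}}{b_i}\Big\}.
\]
Here $(\Delta,\kappa)=(k+k/\gamma,\,2+2\gamma)$ for weighted or unweighted $k$-means, with any $0<\gamma\le1$, and $(\Delta,\kappa)=(2k,1)$ for subspace approximation.
\end{lem}
\begin{proof}
For $k$-means, consider the listed points of one optimal cluster. Put the origin at its center and sort them by increasing norm. Call $x$ exceptional if $\ip{x}{x'}<-\gamma\|x\|\|x'\|$ for every earlier $x'$. If there are $q\ge2$ exceptional points, they are nonzero. The squared norm of the sum of their unit vectors is at most $q-\gamma q(q-1)$, so $q\le1+1/\gamma$. Every other point $x$ has an earlier $x'$ with $\|x-x'\|^2\le(2+2\gamma)\|x\|^2$, and so costs at most $\kappa o_x$.

For subspaces, delete the indices with $o_{x_i}\ge b_i$, as each is paid for by its own term on the right. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix $\Gamma$ of the remaining vectors $x_i/\sqrt{b_i}$. By the Eckart--Young theorem, $\sum_{l>k}\lambda_l\le\sum_io_{x_i}/b_i$. For $\tau>0$, let $A=(\Gamma+\tau I)^{-1}$. Then
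\[
\phi_{x_i}(T_i)/b_i\le\min_{c:\,c_i=1}c^\top(\Gamma+\tau I)c=1/A_{ii}.
\]
Define $\omega(a)=2-a$ for $0<a\le1$ and $\omega(a)=1/a$ for $a\ge1$. This function is convex, and $\min\{1,1/a\}\le\omega(a)\le\min\{2,1/a\}$. The eigenvalues of a symmetric matrix majorize its diagonal, so
\[
\sum_i\min\{1,1/A_{ii}\}\le\sum_i\omega(A_{ii})\le\sum_l\omega\Big(\frac1{\lambda_l+\tau}\Big)\le2k+\sum_{l>k}(\lambda_l+\tau).
\]
Let $\tau\to0$.
\end{proof}

\begin{lem}\label{lem:progress}
Consider a state in which $F=F_0>\kappa\,\opt$, and put $g=1-\kappa\,\opt/F_0$. With probability at least $1/2$, the excess $F-\kappa\,\opt$ falls to at most $63/64$ of its value within $q=2\lceil32\Delta/g\rceil$ further picks from $Y$.
\end{lem}
\begin{proof}
Let $S_0$ and $\theta_0$ be the current set and threshold. Put $b_x=\min\{\phi_x(S_0),\theta_0\}$, and let $\pi(x)=b_x/F_0$ be a distribution on $Y$. Failure requires that each of the next $q$ picks from $Y$ is made in a state with $F>(1-g/64)F_0$. For a sequence $x_1,\dots,x_q$ in the support of $\pi$, put
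\[
\zeta_j=\min\big\{1,\ \phi_{x_j}(S_0\cup\{x_1,\dots,x_{j-1}\})/b_{x_j}\big\}.
\]
Costs and thresholds never increase. So once $x_1,\dots,x_{j-1}$ have been picked, the sampling weight of $x_j$ is at most $b_{x_j}\zeta_j$, whichever outliers were picked in between. Given that a step picks an inlier, it picks each one with probability equal to its weight divided by $F$. Summing over sequences gives
\begin{equation}\label{eq:likelihood}
\Pr(\text{failure})\le(1-g/64)^{-q}\ \E\prod_{j=1}^q\zeta_j,
\end{equation}
where $x_1,\dots,x_q$ are now independent draws from $\pi$.

Let $\xi_j=1-\min\{1,\kappa o_{x_j}/b_{x_j}\}$. These variables are independent, lie in $[0,1]$, and have mean at least $g$. Hence $\exp(0.63\,gj-\sum_{i\le j}\xi_i)$ is a supermartingale. Let $I_j$ indicate that $\sum_{i\le j}\xi_i\ge gj/2$. If $I_j=0$ for some $j>q/2$, the supermartingale exceeds $e^{gq/16}$. By the maximal inequality, this has probability at most $e^{-gq/16}$.

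We now use backward analysis \cite{Sei}. For $j>q/2$, condition on the multiset $\{x_1,\dots,x_j\}$ and on $x_{j+1},\dots,x_q$. This fixes $I_j$ and every $\zeta_iI_i$ with $i>j$, and $x_j$ is a uniform element of the multiset. By Lemma~\ref{lem:loo}, the conditional mean of $\zeta_jI_j$ is at most $1+\Delta/j-g/2\le1-g/4$. Applying this for $j=q/2+1,\dots,q$ in turn gives $\E\prod_{j>q/2}\zeta_jI_j\le e^{-gq/8}$.

Thus $\E\prod_j\zeta_j\le2e^{-gq/16}$. Since $(1-g/64)^{-1}\le e^{g/32}$, the bound \eqref{eq:likelihood} is at most $2e^{-gq/32}\le2e^{-2}<1/2$.
\end{proof}

\begin{lem}\label{lem:finish}
Let $K\ge8$ and $0<\eps\le1$. From any state with $\rho\le K\,\opt$, the expected number of steps until $\rho\le(\kappa+\eps)\opt$ is $O(\eta\Delta(\log K+1/\eps))$.
\end{lem}
\begin{proof}
We may assume $\opt>0$. By Lemma~\ref{lem:mass}, we start with $F\le(1+\eta)K\,\opt$, and it suffices to reach $F\le(\kappa+\eps)\opt$. By the same lemma, a step picks an inlier with probability at least $1/\min\{\eta,\,1+\eta K\,\opt/F\}$.

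Divide the range of the excess $F-\kappa\,\opt$ into bands whose endpoints have ratio $63/64$. By Lemma~\ref{lem:progress}, leaving a band takes $O(\Delta/g)$ inlier picks in expectation, where $g$ is the least value of $1-\kappa\,\opt/F$ on the band. There are three ranges.
\begin{itemize}
\item For $F\ge K\,\opt$ we have $g=\Omega(1)$. There are $O(\log(1+\eta))$ bands, and the terms $\eta K\,\opt/F$ sum geometrically. These bands take $O(\eta\Delta)$ steps.
\item For $2\kappa\,\opt\le F\le K\,\opt$ there are $O(\log K)$ bands, each taking $O(\eta\Delta)$ steps.
\item For $(\kappa+\eps)\opt\le F\le2\kappa\,\opt$, the values $1/g$ sum geometrically to $O(1/\eps)$. These bands take $O(\eta\Delta/\eps)$ steps.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:clock} with the certificate of Lemma~\ref{lem:means} or Lemma~\ref{lem:subspace}, and then Lemma~\ref{lem:finish} with $K=32\Lambda$. In cases (a) and (b), $K=O(1)$. There we use $\gamma=\eps/4$ and accuracy $\eps/2$, so the second phase takes $O(\eta k/\eps^2)$ steps in expectation. In case (c), $\log K=O(\log(2k))$, so it takes $O(\eta k(\log(2k)+1/\eps))$ steps in expectation. By Markov's inequality, it exceeds ten times its expectation with probability at most $0.1$.
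\end{proof}

\section{Hard instances}

A \emph{threshold schedule} starts with a uniformly random point. Before each later step it chooses $\theta\in(0,\infty]$, and then samples in proportion to $\min\{\phi_x(S),\theta\}$. The choice may be random, and may depend on the entire input and on all earlier picks. A \emph{fixed threshold} is a schedule that uses one value throughout. The following lower bounds use the benchmark of Theorem~\ref{thm:upper} with $\eta=2$.

\begin{thm}\label{thm:lower}
Let $\alpha\ge1$ and let $z$ be an even integer. For both weighted $k$-means and subspace approximation, there are instances on which $\rho_z(S_t)>\alpha\,\opt_{z/2}$ with probability at least $3/4$,
\begin{enumerate}
\item[(i)] for every fixed threshold and all $t\le\frac18(k-1)\ln\frac n{4z}$, whenever $k\ge2$, $n\ge100z$ and $z\ge k\ln n$;
\item[(ii)] for every threshold schedule and all $t\le\frac1{24}k\ln\frac k2$, whenever $k\ge4$, $z\ge k^2$ and $n=kz+z/2$.
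\end{enumerate}
\end{thm}

\subsection{Ladders}
We describe weighted $k$-means instances. The subspace instances are obtained by multiplying each point by the square root of its weight. All vectors named $e$ or $f$ below are distinct members of one orthonormal system. The number $G$ is sufficiently large in terms of $n$ and $\alpha$.

A \emph{ladder with base $G$} consists of the \emph{rungs} $e+G^{-l}f_l$ with weights $G^{2l}$, for $l=1,2,\dots$. In both problems, each rung is served by $e$ at cost $1$. Let $P$ be the set of indices of the rungs picked so far, and let $p=\max(P\cup\{0\})$. Rung $l$ is \emph{live} if $l>p$.

In weighted $k$-means, a live rung costs $1+G^{2(l-p)}$ if $p>0$, and between $2G^{2l}$ and $4G^{2l}$ if $p=0$. In the subspace problem, the Gram matrix of a ladder is the identity plus a matrix of rank one, and a Schur complement gives the cost $1+G^{2l}/(1+\sum_{i\in P}G^{2i})$. In all cases,
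\begin{equation}\label{eq:live}
\tfrac12G^{2(l-p)}\le\text{cost of live rung }l\le4G^{2(l-p)} .
\end{equation}

Let $r_j$ be the number of live rungs in ladder $j$, and put $\Psi=\sum_j\ln(1+r_j)$. Picking the $i$th highest live rung of a ladder leaves $i-1$ live rungs in it. Other picks do not change $\Psi$. If a ladder has $r$ live rungs, the decreases of $\Psi$ that its top $q$ rungs would cause add up to
\begin{equation}\label{eq:drop}
\sum_{i=1}^q\ln\frac{1+r}{i}\le q\ln\frac{1+r}{1+q}+2q\le(r-q)+2q,
\end{equation}
where we used $q!\ge(q/\mathrm e)^q$. In particular, a uniformly random live rung of a ladder decreases $\Psi$ by at most $2$ in expectation.

Both instances below have $\opt_{z/2}\le n$. By \eqref{eq:live}, a run can therefore succeed only if $\sum_jr_j\le z$.

\subsection{Fixed thresholds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $k-1$ ladders with base $G$, each with $\lfloor(n-2z)/(k-1)\rfloor$ rungs. Add $z/2$ outliers, each a new unit vector with weight $G^2$. The remaining points form a \emph{group} of copies of a new unit vector $e_0$, each with weight $G$. The group has more than $z$ and at most $3z$ points. Each of them costs between $G$ and $4G$ until one is picked, so a successful run must pick one.

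Suppose that $\theta\ge G^2/2$. The first pick is in the group with probability at most $0.03$. Since $t<z/2$, there is always an unpicked outlier, and its sampling weight is at least $G^2/2$. So each later pick is in the group with probability at most $8n/G$. For large $G$, the run succeeds with probability less than $1/4$.

Suppose that $\theta<G^2/2$. By \eqref{eq:live}, all live rungs are equally likely, so each step decreases $\Psi$ by at most $2$ in expectation. Initially $\Psi\ge(k-1)\ln\frac n{2(k-1)}$. By concavity, success requires $\Psi\le(k-1)\ln\frac{2z}{k-1}$. By Markov's inequality, this has probability at most $2t/((k-1)\ln\frac n{4z})\le1/4$.
\end{proof}

The order of this bound is tight for $\alpha\ge8$. Let $m=z/2$, suppose that $\opt>0$, and fix $\theta=8\,\opt/m$. Lemma~\ref{lem:progress} uses only that the threshold never increases, so it still applies, with $\kappa\le4$ and $\Delta=2k$. While $F\ge m\theta$, we have $g\ge1/2$, and each pick is an inlier with probability at least $1/2$. Initially $F\le n\theta$, so $F<m\theta$ after $O(k\log(n/z))$ steps in expectation. Fewer than $m$ inliers are then clipped, and $\rho_z\le F<8\,\opt$. If $\opt=0$, the same argument works with any $\theta$ below all positive costs that can occur.

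\subsection{Arbitrary schedules}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Put $G_j=G^{(2z)^{k-j}}$ for $0\le j\le k$. For $1\le j\le k$, let ladder $j$ have base $G_j$ and $z$ rungs. Add $z/2$ outliers, each a new unit vector with weight $G_0^2$. By \eqref{eq:live}, the live rungs of ladder $j$ cost between $G_j^2/2$ and $4G_{j-1}$. Order the live rungs ladder by ladder, and from the top down within a ladder. Along this order the cost falls by a factor of at least $G/8$ at each position. Since $t\le z/4$, at least $z/4$ outliers are always unpicked, and each costs at least $G_0^2$.

Consider a step with threshold $\theta$, and put $\theta'=\min\{\theta,G_0^2\}$. Unpicked outliers have sampling weight at least $\theta'$, and live rungs have sampling weight at most $\theta'$. Let $W$ consist of the live rungs of cost at least $\theta'$, together with the next rung in the order if there is one. Each rung of $W$ is picked with probability at most $1/(|W|-1+z/4)$. The other live rungs have total probability $O(n/G)$.

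Since $W$ is a prefix of the order, at most one ladder has live rungs both inside and outside $W$. By \eqref{eq:drop} and $z\ge16$, the expected decrease of $\Psi$ is at most
\[
\frac{2|W|+z}{|W|-1+z/4}+O\Big(\frac{n\ln(1+z)}G\Big)\le6 .
\]
The uniform first pick obeys the same bound. Initially $\Psi=k\ln(1+z)$, and success requires $\Psi\le k\ln(2z/k)$. By Markov's inequality, this has probability at most $6t/(k\ln\frac k2)\le1/4$.
\end{proof}

\subsection{The slack in the number of outliers is necessary}

Theorem 1 of \cite{DP} bounds $\rho_z(S_t)$ by a multiple of $\opt_z$, for $t=k$ and for $t=(1+c)k$. The following unweighted example rules out both bounds. Its outliers form a constant fraction of the input.

\begin{prop}\label{prop:slack}
Let $\eta>0$ and $z=100q^2$ for an integer $q\ge1$. There is a $3$-means instance with $n\le202z$ and $\opt_z=0$ on which Algorithm~\ref{algo}, run with budget $z$ for $t\le q$ steps, has $\rho_{99z}(S_t)>0$ with probability at least $0.97$.
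\end{prop}
\begin{proof}
Take $100z$ copies of each of $0$ and $e_0$. Add $q$ copies of $Ge_1$ and the points $Gf_1,\dots,Gf_z$, and call these $q+z$ points far. The centers $0,e_0,Ge_1$ show that $\opt_z=0$.

With probability at least $0.99$, the first pick is $0$ or $e_0$. The $100z$ copies of the other then cost $1$ each. Suppose that all later picks so far are among the $Gf_i$. The unpicked far points then have a common cost of at least $G^2$, and there are more than $z$ of them. Hence $\theta\ge\eta G^2/z$. The next pick is a copy of $Ge_1$ with probability at most $q/z$. It is a point of cost $1$ with probability tending to zero as $G\to\infty$. Since $q^2/z=0.01$, for large $G$ all $100z$ points of cost $1$ keep that cost through step $q$ with probability at least $0.97$.
\end{proof}

\section{Concluding remarks and open questions}

The threshold of Deshpande and Pratap needs an outlier budget slightly above the true one, and its parameter $\eta$ is the reciprocal of the relative slack. With this correction, it can outperform every fixed threshold by an unbounded factor. For weighted $k$-means with $\eta=2$, it is worst-case optimal among all threshold schedules up to a constant.

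Two questions remain. For subspace approximation, the number of steps lies between $k\log k$ and $k\log^2k$. The extra logarithm enters through Lemma~\ref{lem:layer}, and we do not know whether the algorithm itself incurs it. For $k$-means, we do not know whether the factor $\eps^{-2}$ can be reduced to $\eps^{-1}$. Our hard instances use very widely separated scales, and we have run no experiments, so we make no claim about the size of the gap on typical data.

\end{document}
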